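# Polynomial-time engine on/off control of series hybrid vehicles with charge-independent battery losses and no start cost

Claude

*Autonomous unpublished manuscript*

**Abstract**— Convex optimization gives the optimal power split of a hybrid electric vehicle once the engine on/off sequence is fixed. This paper shows that, for a series powertrain, the optimal sequence itself can be found in polynomial time, in the presence of battery energy bounds. The driving cycle is given and sampled uniformly in time, engine starts are free, and the engine and battery losses are convex. Battery losses and power limits do not depend on the state of charge. For $N$ samples, $O(N^4\log^2(N/\varepsilon))$ operations give a control that uses no more fuel than the global optimum and meets the battery energy constraints to within $\varepsilon$. For affine engine losses and quadratic battery losses, the exact optimum is found in $O(N^5\log^2N)$ real operations. The same task becomes NP-hard if a start cost is added, or if the samples have unequal durations.

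## I. INTRODUCTION

Convex optimization is an established tool for the energy management of hybrid electric vehicles (HEVs). Murgovski, Johannesson, Hu, Egardt and Sjöberg [1] showed that in backward simulation, where the vehicle follows a given speed profile, a convex relaxation delivers the globally optimal power split of a series HEV. Their result takes the engine on/off signal as an input. The actual minimum of fuel consumption is therefore the best of $2^N$ convex problems, where $N$ is the number of samples.

Several methods search among these problems. Convex optimization is alternated with updates of the on/off signal in [2], [3], and with dynamic programming in [4]. In [3], the engine is switched on when the demanded power exceeds a threshold. Iterative linear programming is used in [5], and a locally convergent splitting method in [6]. These methods perform well in simulation, but they come with no polynomial bound on the work needed to reach the global optimum; see the discussion of [3] in [6]. Dynamic programming on a grid of battery energies [7] is global, but its cost grows as a power of the inverse accuracy.

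The problem can also be viewed as lot sizing, with idle fuel as the setup cost. The classical polynomial cases of lot sizing have concave or linear production costs [8], [9], [10], whereas convex costs with setups are NP-hard in general [11]. The closest positive result appears to be [12], where shifted convex costs with disjoint operating intervals are minimized by a sorting argument. That argument concerns a single resource constraint. It fails when the stored energy is bounded at every sample.

This paper gives a polynomial algorithm for the backward simulation problem of [1] with the on/off signal as a decision variable (Theorem 1). Sampling is uniform in time, there is no start cost, and the battery losses and power limits do not depend on the stored energy. For general convex losses, the algorithm meets the energy constraints to within $\varepsilon$, with work polynomial in $N$ and $\log(1/\varepsilon)$. For the component models of [1, Section IV-A] it is exact in real arithmetic.

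The algorithm rests on a minimax principle (Proposition 3). Between two consecutive contacts with the battery bounds, a suitably selected optimal control has the lowest marginal price of energy at which the segment can be driven with the same number of engine-on samples. A link between minimum total cost and minimum peak marginal cost is classical for continuous allocation problems [13]. Here it is shown to hold across different on/off sequences.

In addition, the problem is shown to become NP-hard with a start cost, or with samples of unequal duration (Theorem 2).

## II. POWERTRAIN MODEL AND OPTIMIZATION PROBLEM

We consider the series HEV of [1], in which an engine generator unit (EGU) and a battery supply an electric machine (EM). The driving cycle has $N$ samples of equal duration, which is taken as the unit of time. The speed $v_t$ and the longitudinal power $P_{\mathrm V,t}$ are known. The least electrical power that the EM and the auxiliaries can draw is

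$$d_t=P_\mathrm A+\min\big\{P_\mathrm M+P_\mathrm{Md}(P_\mathrm M,v_t):\ P_\mathrm M\ge\max\{P_{\mathrm V,t},P_{\mathrm{Mmin},t}\}\big\},\tag{1}$$

where the EM losses $P_\mathrm{Md}$ are continuous and nonnegative. In the backward problem [1, (7)], any larger power can be drawn by applying the friction brakes.

Let $g_t$ be the EGU power, $x_t$ the internal charging power of the battery, $E_t$ the battery energy and $\sigma_t$ the engine state. Let $f(g)$ be the fuel power of the running engine, and $h(x)$ the power entering the battery terminals. With $\sigma$ free, the sampled problem is

$$\min\ J=\sum_{t=1}^N\sigma_tf(g_t)\tag{2a}$$

subject to, for $t=1,\dots,N$,

$$g_t\ge d_t+h(x_t),\qquad 0\le g_t\le\sigma_tG,\qquad\sigma_t\in\{0,1\},\tag{2b}$$

$$E_t=E_{t-1}+x_t,\qquad\underline x\le x_t\le\bar x,\tag{2c}$$

$$E_{\min}\le E_t\le E_{\max},\qquad E_0=E_N=E_\mathrm{B0}.\tag{2d}$$

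Here $\underline x<0<\bar x$ and $E_\mathrm{B0}\in[E_{\min},E_{\max}]$. The following conditions are assumed:

1) $f$ is nonnegative, convex, nondecreasing and Lipschitz on $[0,G]$.
2) $h$ is convex, strictly increasing and Lipschitz on $[\underline x,\bar x]$.
3) $f$, $h$ and the power limits depend neither on time nor on the battery energy.

Condition 3) is more restrictive than the general setting of [1, Section II]. All three conditions hold for the component models of [1, Section IV-A],

$$f(g)=a_0+a_1g,\qquad h(x)=x+rx^2,\tag{3}$$

with $a_0\ge0$, $a_1,r>0$ and $\underline x\ge-1/(2r)$. Nothing is assumed about the sequence $d_t$.

An *$\varepsilon$-solution* is a control that satisfies (2b) and (2c), starts at $E_\mathrm{B0}$, obeys

$$E_{\min}-\varepsilon\le E_t\le E_{\max},\qquad E_\mathrm{B0}-\varepsilon\le E_N\le E_\mathrm{B0},$$

and uses no more fuel than the optimal value of (2). An exact optimum is an $\varepsilon$-solution for every $\varepsilon\geq 0$.

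## III. STRUCTURE OF THE OPTIMAL ON/OFF SEQUENCE

### A. Reformulation in stored energy

We may assume $d_t+h(\underline x)\le G$ for all $t$, since otherwise (2) is infeasible. For $p\ge h(\underline x)$, define the concave nondecreasing function

$$\chi(p)=\max\{x\in[\underline x,\bar x]:h(x)\le p\}.$$

A sample is *forced* if $d_t+h(\underline x)>0$, so that the engine must run. Otherwise it is *optional*. Put $\xi_t=\underline x$ for forced samples and $\xi_t=\chi(-d_t)$ for optional samples. The charging in excess of $\xi_t$ is called the *gain*. The largest gain, and the EGU power and fuel needed for a gain $e$, are

$$\bar e_t=\chi(G-d_t)-\xi_t,\qquad\gamma_t(e)=\max\{0,d_t+h(\xi_t+e)\},\qquad c_t(e)=f(\gamma_t(e)).$$

A *plan* consists of a set $S$ of engine-on samples containing all forced samples, together with gains and energies that are feasible in

$$\min\ \sum_{t\in S}c_t(e_t)\tag{4a}$$

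$$\text{s.t.}\quad 0\le e_t\le\bar e_t,\qquad e_t=0\ \text{ for }t\notin S,\tag{4b}$$

$$E_t\le E_{t-1}+\xi_t+e_t,\tag{4c}$$

$$L_t\le E_t\le U_t.\tag{4d}$$

Here $L_t=U_t=E_\mathrm{B0}$ for $t=0,N$, and $[L_t,U_t]=[E_{\min},E_{\max}]$ otherwise. Inequality (4c) permits energy to be discarded, as in the relaxation of [1].

Give the samples distinct ranks $\rho_t\in\{1,\dots,N\}$ in order of decreasing demand $d_t$, breaking ties arbitrarily.

**Proposition 1.** *Under conditions 1)–3), problems (2) and (4) have the same optimal value, and an optimal plan yields an optimal control. Each $c_t$ is nonnegative, convex, nondecreasing and Lipschitz. For optional samples $i,j$ with $\rho_i<\rho_j$,*

$$\bar e_i\ge\bar e_j,\quad\text{and}\quad c_j-c_i\ \text{is nonnegative and nondecreasing on }[0,\bar e_j].\tag{5}$$

*Proof.* A feasible control gives a plan of no greater cost by taking $S=\{t:\sigma_t=1\}$ and $e_t=\max\{0,x_t-\xi_t\}$.

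Conversely, given a plan, run the engine on $S$ with $g_t=\gamma_t(e_t)$. This power is zero outside $S$. Starting from $\hat E_0=E_\mathrm{B0}$, define

$$\hat E_t=\min\{E_{\max},\hat E_{t-1}+\chi(g_t-d_t)\},\qquad E_t^\circ=\min\{\hat E_t,\ E_\mathrm{B0}-(N-t)\underline x\}.\tag{6}$$

Both sequences in the last minimum have increments in $[\underline x,\chi(g_t-d_t)]$. Hence so does $E^\circ$, and its increments satisfy (2b) and (2c). Since $\chi(g_t-d_t)\ge\xi_t+e_t$, induction gives $\hat E_t\ge E_t$. It follows that $E^\circ$ satisfies (2d). The fuel equals the cost of the plan.

The listed properties of $c_t$ follow by composition. For (5), note that $c_i(0)=c_j(0)=f(0)$, which settles the case $\bar e_j=0$. If $\bar e_j>0$, then $\xi_i\le\xi_j<\bar x$, and so

$$\gamma_t(e)=h(\xi_t+e)-h(\xi_t),\qquad t=i,j.$$

Convexity of $h$ gives $\gamma_i\le\gamma_j$ on $[0,\bar e_j]$, and thus $\bar e_i\ge\bar e_j$. It also gives $\gamma_i'\le\gamma_j'$ for the right derivatives. Consequently $c_i'=f'(\gamma_i)\gamma_i'\le f'(\gamma_j)\gamma_j'=c_j'$. □

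From here to the end of Section IV-B, only (5) and the listed properties of $c_t$ are used. The numbers $\xi_t$ and $L_t\le U_t$ may be arbitrary, provided that $L_0=U_0$ and $L_N=U_N$.

### B. Gains at a common equivalence factor

For a price $\lambda$ of stored energy, known as the equivalence factor [14], let $[u_t^-(\lambda),u_t^+(\lambda)]$ be the set of minimizers of $c_t(e)-\lambda e$ on $[0,\bar e_t]$. Call $u\in\mathbb R^N$ *balanced* if, for some $\lambda$, every $u_t$ lies in its interval and

$$u_j>u_j^-(\lambda),\quad\rho_i<\rho_j\quad\Longrightarrow\quad u_i=u_i^+(\lambda).\tag{7}$$

Thus, ties are resolved by filling the intervals in order of rank.

Any two balanced vectors are comparable componentwise. For the same price this follows from (7). For $\lambda<\lambda'$ it follows from $u_t^+(\lambda)\le u_t^-(\lambda')$.

Moreover, each $z\in[0,\sum_t\bar e_t]$ is the sum of the entries of a balanced vector. Indeed, the problem of minimizing $\sum_tc_t(e_t)$ subject to $\sum_te_t=z$ and $0\le e_t\le\bar e_t$ has a Lagrange multiplier $\lambda$, since its cost is convex and Lipschitz and its constraints are linear. Then $\sum_tu_t^-(\lambda)\le z\le\sum_tu_t^+(\lambda)$, and the intervals can be filled until the sum is $z$.

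There is therefore exactly one balanced vector $u(z)$ with sum $z$. Its entries are nondecreasing in $z$, and hence continuous. We call $z$ the *level*. It indexes the equivalence factor together with the resolution of ties.

For optional samples $i,j$,

$$\rho_i<\rho_j\quad\Longrightarrow\quad u_i(z)\ge u_j(z).\tag{8}$$

To see this, observe that $c_j(e)-\lambda e$ decreases strictly up to $u_j^-$ and weakly up to $u_j^+$. By (5), so does $c_i(e)-\lambda e$. Hence $u_i^-\ge u_j^-$ and $u_i^+\ge u_j^+$. The first inequality gives (8) when $u_j=u_j^-$. Otherwise (8) follows from the second inequality and (7).

### C. Exchange conditions

Suppose that (4) is feasible. By compactness, there is an optimal plan that minimizes $\sum_t\rho_te_t$ among optimal plans. Remove from $S$ all optional samples with zero gain, and replace the energies by the largest possible ones,

$$E_t=\min\{U_t,E_{t-1}+\xi_t+e_t\}.$$

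Feasibility and both minimality properties are preserved. The result is called the *selected plan*.

A *contact* is a time $t$ with $E_t\in\{L_t,U_t\}$. In particular, $0$ and $N$ are contacts. Fix consecutive contacts $a<b$ and put

$$I=\{a+1,\dots,b\},\qquad E_b^+=E_{b-1}+\xi_b+e_b\ge E_b.$$

For $a<t<b$ the bounds (4d) are strict, and (4c) holds with equality.

**Proposition 2.** *The selected plan has the following properties.*

*(i) There is a least level $z^*$ such that $e_t=u_t(z^*)$ for all $t\in S\cap I$.*

*(ii) If $z^*>0$, then $E_b^+=E_b$.*

*(iii) Let $j\in S\cap I$ be optional, and let $i\in I\setminus S$ satisfy $\rho_i<\rho_j$. If $i<j$, then $E_s+e_j>U_s$ for some $s\in[i,j)$. If $j<i$, then $E_s-e_j<L_s$ for some $s\in[j,i)$.*

*Proof.* (i) Every small change of the gains on $S\cap I$ that preserves their sum and (4b) is feasible. These gains therefore minimize their total cost for the given sum, locally and hence globally. A Lagrange multiplier $\lambda$ places each of them in $[u_t^-(\lambda),u_t^+(\lambda)]$.

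They also satisfy (7). Otherwise, a small transfer from $j$ to $i$ would preserve the cost and lower $\sum_t\rho_te_t$. Let $\rho^*$ be the largest rank in $S\cap I$ with $e_t>u_t^-(\lambda)$, or zero if there is none. Assign $u_t^+(\lambda)$ to the samples outside $S\cap I$ of rank below $\rho^*$, and $u_t^-(\lambda)$ to the others. This extends the gains to a balanced vector. A least level exists by continuity.

(ii) If $z^*>0$, some gain in $I$ is positive. If also $E_b^+>E_b$, this gain can be reduced slightly while keeping $E_b$. The cost does not increase and $\sum_t\rho_te_t$ decreases, which is a contradiction.

(iii) Switch the engine off at $j$ and produce the gain $e_j>0$ at $i$ instead. By (5), this respects (4b) and does not increase the cost. It lowers $\sum_t\rho_te_t$, so it must violate (4d). The only change in energy is an increase by $e_j$ on $[i,j)$ if $i<j$, or a decrease by $e_j$ on $[j,i)$ if $j<i$. □

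### D. Minimax principle

Proposition 2(iii) concerns the move of a single engine-on sample. The next result compares the selected plan with all other sequences at once.

Let $k$ be the number of optional samples in $S\cap I$. A *competitor at level $z$* is a choice of engine-on samples, gains $e'_t$ and energies $E'_t$ on $I$ with the following properties:

- It starts from $E'_a=E_a$, satisfies (4b) and (4c) on $I$, and satisfies (4d) for $a<t<b$.
- It runs the engine at all forced samples and at no more than $k$ optional samples.
- Its gains obey $e'_t\le u_t(z)$.

**Proposition 3.** *Every competitor at a level $z\le z^*$ has $E'_b\le E_b^+$, and equality is possible only if $z=z^*$. In particular, $z^*$ is the least level at which a competitor reaches $E'_b\ge E_b$.*

*Proof.* Let $A$ and $B$ be the optional engine-on samples in $I$ of the competitor and of the selected plan, respectively. Then $|A|\le|B|$.

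*1) Pairing of the samples:* List $A\setminus B$ as $i_1<\dots<i_m$. Let $j_1<\dots<j_m$ be the first $m$ elements of $B\setminus A$. Call pair $\nu$ *early* if $i_\nu<j_\nu$, with span $[i_\nu,j_\nu)$. Otherwise call it *late*, with span $[j_\nu,i_\nu)$.

An early span never meets a late span. Indeed, $i_\nu\le s<j_\nu$ and $j_\mu\le s<i_\mu$ would imply both $\nu<\mu$ and $\mu<\nu$.

Form gains $\tilde e$ from $e$ by moving $e_{j_\nu}$ from $j_\nu$ to $i_\nu$, for all $\nu$. Put

$$\tilde E_s=E_a+\sum_{t=a+1}^s(\xi_t+\tilde e_t).$$

This auxiliary trajectory need not be feasible. It ends at $\tilde E_b=E_b^+$. Because early and late spans are disjoint,

$$\begin{aligned}\tilde E_s&\ge E_s+e_{j_\nu}&&\text{on the span of an early pair }\nu,\\ \tilde E_s&\le E_s-e_{j_\nu}&&\text{on the span of a late pair }\nu.\end{aligned}\tag{9}$$

*2) The energy difference:* Let $\Phi_s=E'_s-\tilde E_s$. Then $\Phi_a=0$ and $\Phi_t-\Phi_{t-1}\le e'_t-\tilde e_t$. Call pair $\nu$ *inverted* if $\rho_{i_\nu}<\rho_{j_\nu}$.

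If $t$ is forced or belongs to $A\cap B$, then

$$e'_t\le u_t(z)\le u_t(z^*)=\tilde e_t.\tag{10}$$

If $t=i_\nu$ and pair $\nu$ is not inverted, then (8) gives

$$e'_t\le u_{i_\nu}(z)\le u_{j_\nu}(z)\le u_{j_\nu}(z^*)=\tilde e_t.\tag{11}$$

If $t$ is optional and outside $A$, then $e'_t=0\le\tilde e_t$. Thus $\Phi$ can increase only at the samples $i_\nu$ of inverted pairs.

For each inverted pair, Proposition 2(iii) provides a time $s_\nu$ in its span. By (9), $\tilde E_{s_\nu}>U_{s_\nu}$ if the pair is early, and $\tilde E_{s_\nu}<L_{s_\nu}$ if it is late. The competitor respects both bounds, so

$$\Phi_{s_\nu}<0\ \text{ for inverted early pairs},\qquad\Phi_{s_\nu}>0\ \text{ for inverted late pairs}.\tag{12}$$

*3) Exclusion of inverted late pairs:* Suppose that $s\in I$ lies in no early span, and that every inverted pair with $i_\nu\le s$ is early. We claim that $\Phi_s\le0$, with strict inequality if such a pair exists.

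If none exists, $\Phi$ is nonincreasing on $[a,s]$. Otherwise, take the one with the largest $i_\nu$. Since $s$ is outside its span, $i_\nu\le s_\nu<j_\nu\le s$. The sequence $\Phi$ is nonincreasing on $[s_\nu,s]$, so $\Phi_s<0$ by (12). This proves the claim.

If there were an inverted late pair, choose the one with the smallest $i_\nu$. The claim applies to $s=s_\nu$ and contradicts (12). Hence all inverted pairs are early.

*4) The final energy:* The time $b$ lies in no span. The claim therefore gives $\Phi_b\le0$, that is, $E'_b\le E_b^+$.

If equality holds, there are no inverted pairs, and $e'_t=\tilde e_t$ throughout $I$. No sample of $B\setminus A$ is then unpaired, since such a sample has $\tilde e_t>0=e'_t$. Equality in (10) and (11) gives $u_t(z)=e_t$ for all $t\in S\cap I$. Thus $z=z^*$, by minimality of $z^*$.

Finally, the selected plan is itself a competitor at level $z^*$. If $z<z^*$, then Proposition 2(ii) gives $E'_b<E_b^+=E_b$ for every competitor at level $z$. □

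## IV. SOLUTION IN POLYNOMIAL TIME

### A. Reachability test

Proposition 3 replaces the minimization of fuel by a question of reachability, for which more stored energy is always better. Fix a start $(a,E_a)$, a target $(b,E_b)$, a count $k$ and a level $z$.

A *label* is a pair (energy, minus fuel). Labels are added componentwise and compared lexicographically. Let

$$q_t=\big(u_t(z),-c_t(u_t(z))\big),\qquad\Omega=1+\sum_tc_t(\bar e_t).$$

Start with $M_a(n)=(E_a,0)$ for all $n\ge0$, and put $M_t(-1)=-\infty$. For $t=a+1,\dots,b$, compute

$$Y_t(n)=(\xi_t,0)+\begin{cases}M_{t-1}(n)+q_t,&t\text{ forced},\\ \max\{M_{t-1}(n),\,M_{t-1}(n-1)+q_t\},&t\text{ optional},\end{cases}\tag{13a}$$

$$M_t(n)=\begin{cases}\min\{Y_t(n),(U_t,-\Omega)\},&\text{if the energy of }Y_t(n)\text{ is at least }L_t,\\-\infty,&\text{otherwise}.\end{cases}\tag{13b}$$

By induction, the energy of $M_t(n)$ is the largest that can be reached at time $t$ with at most $n$ optional engine-on samples and gains bounded by $u(z)$. The test *succeeds* if the energy of $Y_b(k)$ is at least $E_b$. Success is preserved when $z$ increases. The set of successful levels is closed, by compactness and continuity of $u$.

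When the test succeeds, tracing back through (13) gives a plan from the start to the target. Its cost is at most the fuel recorded in $Y_b(k)$. The two are equal unless the label has passed through some $(U_t,-\Omega)$. In that case the recorded fuel is at least $\Omega$, which exceeds the cost of any plan.

Given $u(z)$, the test takes $O(N\log N)$ operations by the standard method of merging slopes [15]. Where it is finite, the sequence $n\mapsto M_t(n)$ is nondecreasing, concave and eventually constant in the lexicographic order. Store its first finite index, its first and last values, and its positive increments in a balanced search tree. The recursion preserves this form:

- The maximum in (13a) inserts $q_t$ among the sorted increments if $q_t>0$, and has no effect otherwise. The other terms shift the sequence.
- The upper bound deletes some of the smallest increments. It then shortens at most one increment or lowers the first value.
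- The lower bound absorbs some of the largest increments into the first value. If these do not suffice, the test fails.

Each sample inserts at most one increment and shortens at most one, which gives the stated count.

### B. Shortest path formulation

The segments are joined by a shortest path between contacts, as is customary in lot sizing [8], [9]. The nodes are the pairs $(t,E)$ with $0\le t\le N$ and $E\in\{L_t,U_t\}$.

For any two nodes $(a,E_a)$ and $(b,E_b)$ with $a<b$, and each $k\in\{0,\dots,b-a\}$, find the least level at which the test succeeds. If there is one, add an arc whose length is the fuel recorded in $Y_b(k)$ at that level. The resulting graph is acyclic, with at most $2N$ nodes and $O(N^3)$ arcs.

**Proposition 4.** *Problem (4) is feasible if and only if the graph has a path from time $0$ to time $N$. A shortest such path yields an optimal plan.*

*Proof.* Joining the plans of the arcs on any path gives a plan whose cost is at most the length of the path. It remains to find a path that is no longer than the cost of the selected plan.

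Take consecutive contacts $a<b$ of that plan. Let $k_t$ and $J_t$ be its number of optional engine-on samples and its fuel on $\{a+1,\dots,t\}$. By Proposition 3, the arc with $k=k_b$ exists and is evaluated at level $z^*$.

At this level, the gains of the selected plan are available in (13a). Since $L_t<E_t<U_t$ for $a<t<b$, induction gives

$$M_t(k_t)\ge(E_t,-J_t)\quad(a\le t<b),\qquad Y_b(k)\ge(E_b^+,-J_b).$$

The energy of $Y_b(k)$ is reached by a competitor, so by Proposition 3 it is at most $E_b^+$. The first components in the last inequality are therefore equal, and the length of the arc is at most $J_b$. Summing over the segments completes the proof. □

The proof uses the least level only on the arcs of the selected plan. On any other arc, every successful level is acceptable.

### C. Computational complexity

An *operation* is an arithmetic operation, a comparison, a rounding, or an evaluation of $f$ or $h$. Put $X=\bar x-\underline x$.

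**Theorem 1.** *Consider problem (2), which has uniform sampling and no start cost, under conditions 1)–3).*

*(a) For $0<\varepsilon\le X$, one can find an $\varepsilon$-solution, or establish infeasibility, in $O(N^4\log^2(2NX/\varepsilon))$ operations. For rational data and piecewise polynomial $f,h$ of fixed degree, the running time is polynomial in the binary length of the input, including $\varepsilon$.*

*(b) For the models (3), one can find an exact global optimum, or establish infeasibility, with at most $2N$ square roots and $O(N^5\log^2N)$ further operations on real numbers.*

*Proof.* Steps 1) and 2) prove (a), and step 3) proves (b).

*1) Rounding the problem:* Let

$$D=\lceil(2N+1)X/\varepsilon\rceil,\qquad\delta=X/D.$$

For each optional sample, round $\xi_t$ up to a point $\xi_t^\delta\in\underline x+\delta\mathbb Z$, and lower the demand to $d_t^\delta=\min\{d_t,-h(\xi_t^\delta)\}$. Then $\chi(-d_t^\delta)=\xi_t^\delta$. Forced samples are left unchanged. Form (4) for the demands $d^\delta$, and modify it as follows:

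- Round each $\bar e_t$ down to a multiple of $\delta$, and interpolate $c_t$ linearly between multiples of $\delta$.
- Use $\xi_t^\delta+\delta$ in place of $\xi_t^\delta$ in (4c).
- Round $L_t$ down and $U_t$ up to $E_\mathrm{B0}+t\underline x+\delta\mathbb Z$, except that both are rounded down at $t=N$.

The rounded values of $\xi_t$ and $\bar e_t$ are found by bisection on the grid. The interpolated costs are evaluated only when needed. They retain (5) and the other properties in Proposition 1.

The optimal value does not increase. Lowering the demand relaxes (2), and the added $\delta$ in (4c) compensates for rounding the gains of a plan down to the grid. In particular, infeasibility of the rounded problem implies infeasibility of (2).

Conversely, take an optimal plan of the rounded problem, with gains $e_t$ and energies $E_t^\delta$. Apply its on/off sequence and the powers $g_t=\max\{0,d_t^\delta+h(\xi_t^\delta+e_t)\}$ to the original vehicle. By convexity, the fuel is at most the interpolated cost, and hence at most the optimal value of (2). Concavity of $\chi$ gives

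$$\chi(g_t-d_t)\ge\chi(g_t-d_t^\delta)-\delta\ge\xi_t^\delta+e_t-\delta.$$

Induction in (6) now yields

$$\hat E_t\ge E_t^\delta-2t\delta\ge L_t-(2N+1)\delta\ge L_t-\varepsilon,$$

where $L_t$ is the original bound. Thus (6) produces an $\varepsilon$-solution.

*2) Solving the rounded problem:* In the rounded problem, all $u_t^\pm(\lambda)$ are multiples of $\delta$. By (7), a balanced vector has at most one entry off the grid.

The level $z^*$ of each segment of the selected plan is a multiple of $\delta$. Suppose otherwise. Then $z^*>0$, and exactly one entry of $u(z^*)$ is off the grid. By Proposition 2(ii) and the choice of the energy grids, the gains on $S\cap I$ sum to a multiple of $\delta$. The exceptional entry therefore lies outside $S\cap I$. Reducing it slightly leaves the vector balanced, which contradicts the minimality of $z^*$.

It is thus enough to search the levels in $\delta\mathbb Z$, which takes $O(\log(ND))$ bisection steps per arc. To compute $u(n\delta)$, select the first $n$ grid pieces of the functions $c_t$, ordered by slope, then by rank, then by position. The pieces form $N$ sorted lists of length at most $D$. An element of any given order in such lists can be selected in $O(N\log D)$ operations [16], and binary searches then give the number of pieces taken from each list.

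Each bisection step, including the test, costs $O(N\log(ND))$ operations. There are $O(N^3)$ arcs, so Proposition 4 gives the stated bound. For rational data and piecewise polynomial models, all evaluations are made at rational points of polynomial length. Each label is a signed sum of polynomially many such values and data, so its length is also polynomial.

*3) Exact solution for the models (3):* Computing all $\xi_t$ and $\bar e_t$ takes at most $2N$ square roots. Since $h$ is strictly convex and $f$ is affine, the balanced vectors are

$$u_t=\min\{\bar e_t,\max\{0,y-\xi_t\}\},\qquad y\in[\underline x,\bar x],\tag{14}$$

where $y$ minimizes $a_1h(x)-\lambda x$. The least successful $y$ gives the least successful level, and it can be found by Megiddo's parametric search [17] as follows.

Success depends only on the energy components in (13). These are computed with $O(N\log N)$ additions, subtractions and comparisons. First test $\underline x$ and $\bar x$. Unless this decides the matter, maintain an interval $(y_-,y_+)$ with failure at $y_-$ and success at $y_+$.

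Run the test with $y$ as an unknown in this interval. Every comparison asks for the sign of an affine function of $y$. If the function changes sign in the interval, run the ordinary test at its root and shrink the interval accordingly. At the end, the outcome is the same throughout $(y_-,y_+)$. It must be failure, because the successful set is closed and excludes $y_-$. Hence $y_+$ is the least successful value.

This takes $O(N^2\log^2N)$ operations per arc. Propositions 4 and 1 then give an exact optimal control. □

## V. START COSTS AND NONUNIFORM SAMPLING

Two variations of (2) are common. One adds a fuel cost $K$ for every engine start, with the engine off before the trip [4]. The other gives sample $t$ a duration $\tau_t$, so that $E_t=E_{t-1}+\tau_tx_t$ and the fuel is $\sum_t\tau_t\sigma_tf(g_t)$. Unequal durations arise when a vehicle of varying speed is sampled in distance, as in the forward simulation approach of [1].

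**Theorem 2.** *For the models (3), finding an $\varepsilon$-solution, with $\varepsilon$ given in binary, is NP-hard in each of the following cases:*

*(a) Sampling is uniform and each start has a fixed cost.*

*(b) Starts are free and the sample durations may differ, by less than one percent.*

*In each case this holds for fixed component models and power limits, with energy bounds too wide to be reached.*

Case (b) adapts the usual partition argument for lot sizing [11]. Case (a) uses the curvature of the battery losses.

*Proof.* Partition into two sets of equal cardinality and equal sum is NP-complete [18, SP12]. Multiply the $n$ given numbers by $n$ and subtract their original total from each. This gives integers $w_1,\dots,w_n$ with zero sum, where $n$ is even. The question is whether some set $R$ satisfies

$$|R|=n/2,\qquad\sum_{j\in R}w_j=0.\tag{15}$$

Put $w=\max\{1,|w_1|,\dots,|w_n|\}$.

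*1) A bound on the fuel:* Take $h(x)=x+x^2/20$ on $[-10,10]$ and $G=20$. Let $T=\sum_t\tau_t$, and place the energy bounds at $E_\mathrm{B0}\pm11T$. The demands are $d_t=-h(7-p_t)\in[0,5]$, for numbers $p_t\in[7,17]$ chosen below. When the engine is off, (2b) requires $7-x_t\ge p_t$.

Write $\alpha=20a_0/a_1$ and $\kappa=20K/a_1$. For a control with total fuel $J$ and $m$ starts, define

$$W=\frac{20J}{a_1}-\sum_t\tau_t(20d_t-49),$$

$$W_0=\kappa m+\sum_t\tau_t\big(\alpha\sigma_t+(1-\sigma_t)p_t^2\big),\qquad\Delta=7T-\sum_t\tau_t(1-\sigma_t)p_t.$$

Let $\omega=E_\mathrm{B0}-E_N\in[0,\varepsilon]$ and $\eta_t=7-x_t-(1-\sigma_t)p_t$. Then $\sum_t\tau_t\eta_t=\Delta+\omega$ and $(7-x_t)^2\ge(1-\sigma_t)p_t^2+\eta_t^2$. The identity $20h(x)=(7-x)^2+34x-49$ and the Cauchy–Schwarz inequality give

$$W\ge W_0+\frac{(\Delta+\omega)^2}{T}-34\omega.\tag{16}$$

Conversely, suppose that a sequence has engine-on time $T_\mathrm{on}>0$ and $|\Delta|\le T_\mathrm{on}$. Choose $x_t=7-p_t$ when the engine is off, $x_t=7-\Delta/T_\mathrm{on}$ when it is on, and $g_t=d_t+h(x_t)$. This control is exactly feasible, and

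$$W=W_0+\Delta^2/T_\mathrm{on}.\tag{17}$$

*2) Start costs:* Take $\tau_t=1$, $\alpha=128$ and $\kappa=144$. Let $\theta=1/(1000nw^2)$ and $\zeta_j=\theta w_j$. Rotate the point $(12,16)$ to the rational point

$$P_j=\frac{12(1-\zeta_j^2)+32\zeta_j}{1+\zeta_j^2},\qquad Q_j=\frac{16(1-\zeta_j^2)-24\zeta_j}{1+\zeta_j^2}.$$

Each coordinate moves by at most $40|\zeta_j|\le0.02$, and

$$P_j^2+Q_j^2=400,\qquad|P_j+Q_j-28-8\zeta_j|\le64\zeta_j^2.\tag{18}$$

The cycle consists of $n$ groups of four samples, with $p=(7,7,P_j,Q_j)$ in group $j$. The on/off patterns $0000$ and $0011$ each contribute $498$ to $W_0$. Every other pattern contributes at least $512$, whatever the preceding engine state:

- If the second sample is on, each half of the group contributes at least $256$.
- If the second sample is off, the second half contributes $400$ for $00$ or $11$, and at least $415$ otherwise. The first half contributes $98$ for $00$, and at least $177$ for $10$.

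Suppose that only the patterns $0000$ and $0011$ occur, and let $R$ be the set of groups with pattern $0000$. Then $W_0=498n$, and (18) gives

$$\Big|\Delta-28\Big(\frac n2-|R|\Big)+8\theta\sum_{j\in R}w_j\Big|\le\frac{\theta}{10}.$$

Thus $|\Delta|\le\theta/10$ if $R$ satisfies (15), and $|\Delta|\ge7\theta$ if it does not.

Choose $\varepsilon=\theta^2/(5n)$. If (15) is solvable, then by (17) every $\varepsilon$-solution has $W\le498n+\theta^2/(100n)$. If it is not, then for every on/off sequence (16) gives

$$W\ge498n+\frac{9\theta^2}{n}-34\varepsilon>498n+\frac{2\theta^2}{n}.$$

An $\varepsilon$-solution therefore decides (15).

*3) Unequal durations:* Take $n$ samples with $\tau_j=1000nw+w_j$ and $p_j=14$, and let $\alpha=196$, $\kappa=0$. Every sequence has $W_0=196T$. Moreover, $\Delta=0$ exactly when the engine-off samples satisfy (15), and otherwise $|\Delta|\ge14$.

Choose $\varepsilon=1/T$. If (15) is solvable, every $\varepsilon$-solution has $W\le196T$, by (17). If it is not, (16) gives $W\ge196T+135/T$. Both constructions have polynomial binary length. □

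Unless P = NP, Theorem 2 excludes a running time polynomial in the input length and $\log(1/\varepsilon)$. It does not exclude grid methods whose cost is polynomial in $1/\varepsilon$.

## VI. NUMERICAL EXAMPLE

A small example shows that energy bounds can change the optimal sequence without being touched. Take

$$h(x)=x+x^2/20\ \text{ on }[-10,10],\qquad f(g)=a_1(9.8+g),\qquad G=20,$$

with energy bounds $[0,9]$ and $E_\mathrm{B0}=2$. The demands are listed in Table I.

TABLE I. DEMAND AND OPTIMAL CONTROL.

| $t$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $d_t$ | 0.95 | 3.2 | 3.75 | 3.75 | 4.2 |
| $\xi_t$ | −1 | −4 | −5 | −5 | −6 |
| $\sigma_t$ | 0 | 1 | 0 | 1 | 0 |
| $x_t$ | −1 | 6 | −5 | 6 | −6 |
| $E_t$ | 1 | 7 | 2 | 8 | 2 |

The bounds require an engine-on sample in each of $\{1,2\}$, $\{3,4\}$ and $\{4,5\}$. A feasible control with $k$ such samples satisfies

$$20J/a_1\ge196k+317+\sum_tx_t^2.$$

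For $k\ge3$, the right side is at least $905$. For $k=2$, the only possible sets are $\{1,4\}$ and $\{2,4\}$. The first requires $x_1=7$ and $x_4\ge8$, which gives at least $899$. The second requires $x_2+x_4\ge12$, which gives at least $843$. The control in Table I attains this value and is therefore optimal.

The optimal energy stays strictly between its bounds, so the equivalence factor of the convex subproblem is constant. Yet the engine runs at demand $3.2$ and is off at demand $4.2$. No demand threshold determined by that factor produces this sequence. Proposition 3 does identify it: with two engine-on samples, the least successful charging power in (14) is $y=6$.

## VII. CONCLUSION

For a series HEV on a given, uniformly sampled driving cycle, with convex losses, a charge-independent battery model and no start cost, engine switching and power split can be optimized together in polynomial time. The energy constraints are met to any prescribed tolerance, and exactly, in real arithmetic, for the component models of [1]. The exponential set of on/off sequences reduces to $O(N^3)$ scalar searches and one shortest path. A start cost or unequal sample durations make the same task NP-hard.

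The operation counts are worst-case bounds, and no claim is made about real-time performance. The complexity for batteries whose losses depend on the state of charge remains open, since the ranking (5) is then no longer available.

## REFERENCES

[1] N. Murgovski, L. Johannesson, X. Hu, B. Egardt, and J. Sjöberg, "Convex relaxations in the optimal control of electrified vehicles," in *American Control Conference*, 2015.

[2] N. Murgovski, L. Johannesson, and J. Sjöberg, "Engine on/off control for dimensioning hybrid electric powertrains via convex optimization," *IEEE Transactions on Vehicular Technology*, vol. 62, no. 7, pp. 2949–2962, 2013.

[3] P. Elbert, T. Nüesch, A. Ritter, N. Murgovski, and L. Guzzella, "Engine on/off control for the energy management of a serial hybrid electric bus via convex optimization," *IEEE Transactions on Vehicular Technology*, vol. 63, no. 8, pp. 3549–3559, 2014.

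[4] T. Nüesch, P. Elbert, M. Flankl, C. Onder, and L. Guzzella, "Convex optimization for the energy management of hybrid electric vehicles considering engine start and gearshift costs," *Energies*, vol. 7, no. 2, pp. 834–856, 2014.

[5] N. Robuschi, M. Salazar, P. Duhr, F. Braghin, and C. H. Onder, "Minimum-fuel engine on/off control for the energy management of a hybrid electric vehicle via iterative linear programming," *IFAC-PapersOnLine*, vol. 52, no. 5, pp. 134–140, 2019.

[6] S. East and M. Cannon, "Fast optimal energy management with engine on/off decisions for plug-in hybrid electric vehicles," arXiv:1905.12354, 2019.

[7] O. Sundström and L. Guzzella, "A generic dynamic programming Matlab function," in *IEEE International Conference on Control Applications*, 2009, pp. 1625–1630.

[8] M. Florian and M. Klein, "Deterministic production planning with concave costs and capacity constraints," *Management Science*, vol. 18, no. 1, pp. 12–20, 1971.

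[9] S. F. Love, "Bounded production and inventory models with piecewise concave costs," *Management Science*, vol. 20, no. 3, pp. 313–318, 1973.

[10] G. R. Bitran and H. H. Yanasse, "Computational complexity of the capacitated lot size problem," *Management Science*, vol. 28, no. 10, pp. 1174–1186, 1982.

[11] M. Florian, J. K. Lenstra, and A. H. G. Rinnooy Kan, "Deterministic production planning: Algorithms and complexity," *Management Science*, vol. 26, no. 7, pp. 669–679, 1980.

[12] M. H. H. Schoot Uiterkamp, "Symmetric separable convex resource allocation problems with structured disjoint interval bound constraints," arXiv:2307.15459, 2023.

[13] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Mathematics of Operations Research*, vol. 5, no. 2, pp. 186–196, 1980.

[14] A. Sciarretta and L. Guzzella, "Control of hybrid electric vehicles," *IEEE Control Systems Magazine*, vol. 27, no. 2, pp. 60–70, 2007.

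[15] P. Tseng and Z.-Q. Luo, "On computing the nested sums and infimal convolutions of convex piecewise-linear functions," *Journal of Algorithms*, vol. 21, no. 2, pp. 240–266, 1996.

[16] G. N. Frederickson and D. B. Johnson, "The complexity of selection and ranking in X + Y and matrices with sorted columns," *Journal of Computer and System Sciences*, vol. 24, no. 2, pp. 197–208, 1982.

[17] N. Megiddo, "Combinatorial optimization with rational objective functions," *Mathematics of Operations Research*, vol. 4, no. 4, pp. 414–424, 1979.

[18] M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.
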